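# Estimation in the convolution structure density model: minimax rates and adaptation without boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation under $\mathbb L_p$-loss over anisotropic Nikol'skii classes in the convolution structure density model on $\mathbb R^d$. Neither the target nor the density of the observations is assumed bounded. For regular noise, the minimax exponent is the value of an explicit linear programme, whatever the integrability of these two functions. One estimator attains this exponent for all parameters. Outside an exceptional set it attains the exact order of the minimax risk. In deconvolution, the sparse zone splits into as many as $d$ zones with different exponents. These results extend and sharpen the adaptation theorems of Lepski and Willer.

## 1. Introduction

Let $Z_1,\dots,Z_n\in\mathbb R^d$ be independent with common density
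$$\mathfrak p=Tf:=(1-\alpha)f+\alpha\,f\star g .$$
The number $\alpha\in[0,1]$ and the function $g\in\mathbb L_1(\mathbb R^d)$ are given. The unknown function $f$ may change sign. This model, due to Lepski and Willer (2017a), contains direct observation ($\alpha=0$), partial contamination ($0<\alpha<1$) and deconvolution ($\alpha=1$). We fix $p\in(1,\infty)$ and use the risk $\mathcal R[\hat f,f]=(\mathbb E_f\|\hat f-f\|_p^p)^{1/p}$.

For a vector $x$ we write $|x|=\sum_j|x_j|$. Inequalities, the dilations $2^k$ and shifts such as $k+1$ act coordinatewise. The Fourier transform is $\mathcal FU(t)=\check U(t)=\int U(x)e^{-it\cdot x}dx$, and its support is called the spectrum of $U$.

### 1.1. Adaptive estimation

Put $\mathcal R[\hat f,\mathbb F]=\sup_{f\in\mathbb F}\mathcal R[\hat f,f]$ and $\phi_n(\mathbb F)=\inf_{\hat f}\mathcal R[\hat f,\mathbb F]$. An estimator is *optimally adaptive* over a family of classes if $\mathcal R[\hat f,\mathbb F]=O(\phi_n(\mathbb F))$ for each of them.

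Let $u,q\in[1,\infty]$ and $\vartheta=(\vec\beta,\vec r,\vec L,R,Q,u,q)$. The class $\mathbb F_\vartheta$ consists of the functions $f\in\mathbb N_{\vec r,d}(\vec\beta,\vec L)$ (Definition 1 below) for which $\mathfrak p=Tf$ is a probability density and
$$\|f\|_1\le R,\qquad \|f\|_q\le Q,\qquad \int_D\mathfrak p\le Q\,\mathrm{vol}(D)^{1-1/u}\quad\text{for all Borel }D. \tag{1.1}$$
For $u>1$ the last condition is a weak-$\mathbb L_u$ bound. The choice $u=q=1$ imposes no additional integrability.

This scale was proposed in Lepski and Willer (2017b, 2017c). The second of these papers, called LW below, treats two cases:

- Theorem 3 of LW concerns $q=\infty$.
- Theorem 4 of LW concerns $\alpha=1$, $u=\infty$, $q=1$, under the restriction $p\min_j\mu_j>1$ on the degrees of ill-posedness $\mu_j$.

In both cases $\mathfrak p$ is bounded, and the upper bounds exceed the lower bounds by logarithmic factors in the tail and dense zones. LW ask what happens without the restriction on $\mu_j$, what happens for unbounded $f$ when $\alpha<1$, and whether optimal adaptation is possible. We treat these questions on the whole scale (1.1).

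### 1.2. Historical notes

*Direct case, $\alpha=0$.* Densities with unbounded support were studied by Juditsky and Lambert-Lacroix (2004) and Reynaud-Bouret et al. (2011). Goldenshluger and Lepski (2014) treat bounded anisotropic classes. For unbounded densities on an interval, see Birgé (2014) and Sart (2021). Goldenshluger and Lepski (2020) prove an anisotropic lower bound whose exponent is the one in Corollary 2 below for $\alpha=0$, $\theta=\theta_0>0$.

*Intermediate case, $0<\alpha<1$.* This model goes back to Hesse (1995). Adaptive results for bounded $f$ are given in LW and in Lepski and Willer (2019).

*Deconvolution case, $\alpha=1$.* Classical univariate references are Fan (1991) and Pensky and Vidakovic (1999). Comte and Lacour (2013) and Rebelles (2016) consider anisotropic classes with all $r_j=p$. For general $\vec r$, the closest results we know are those of LW and the lower bounds of Lepski and Willer (2017a).

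### 1.3. Assumptions on the function $g$

Put $G=1-\alpha+\alpha\check g$. The first assumption is the one used for the upper bounds in LW.

**Assumption 1.** For some $\Upsilon_0>0$, $|G(t)|\ge\Upsilon_0\prod_j(1+t_j^2)^{-\mu_j/2}$ for all $t$. Here $\mu=0$ if $\alpha<1$, and $\mu\in(0,\infty)^d$ if $\alpha=1$.

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set $\chi_0=\chi$ and $\chi_i(t)=\chi(2^{-i}t)-\chi(2^{1-i}t)$ for $i\ge1$. For a *level* $k\in\{0,1,\dots\}^d$, put $\chi_k(t)=\prod_j\chi_{k_j}(t_j)$.

**Assumption 2.** For all levels $k$,
$$\|\mathcal F^{-1}[\chi_kG]\|_1\le C2^{-\mu\cdot k},\qquad \|\mathcal F^{-1}[\chi_k/G]\|_1\le C2^{\mu\cdot k}.$$

If $\alpha<1$, Assumption 2 follows from Assumption 1. If $\alpha=1$, it follows from Assumption 1 together with the existence of continuous mixed derivatives satisfying
$$\Big|\Big(\prod_{j\in J}\partial_j\Big)\check g(t)\Big|\le C\prod_j(1+|t_j|)^{-\mu_j-1_{\{j\in J\}}},\qquad J\subseteq\{1,\dots,d\}. \tag{1.2}$$
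Both facts are proved in the Appendix. Products of Gamma or Laplace densities satisfy (1.2).

### 1.4. Lower bound for the minimax $\mathbb L_p$-risk

Define
$$A(x,y)=\min\Big\{y,\ \frac yq,\ \min_j\Big(\frac y{r_j}-\beta_jx_j\Big)\Big\},\qquad B(z,v)=\min\Big\{A(z,v)-\mu\cdot z,\ \frac vu\Big\}.$$
The linear programme $(P)$ is to minimize $y/p-a$ over $a,y,b,v\in\mathbb R$ and $x,z\in\mathbb R^d$, subject to
$$\begin{gathered}0\le z\le x,\qquad v\le y\le|x|,\qquad v\le|z|,\\ a\le A(x,y),\qquad b\le B(z,v),\qquad a\le\mu\cdot x+b,\end{gathered} \tag{1.3}$$
$$2a+1\le2\mu\cdot x+|x|+b. \tag{1.4}$$
Denote its value by $\rho$. Put $\delta_n=n^{-1}\ln n$ if $\rho>0$ and some solution has $v<y$. Otherwise put $\delta_n=n^{-1}$.

The variables have the following meaning. The function $f$ is perturbed by bumps of height $n^a$, widths $n^{-x_j}$ and total volume $n^{-y}$. Their images under $T$ are hidden in peaks of $\mathfrak p$ of height $n^b$, widths $n^{-z_j}$ and total volume $n^{-v}$. The peaks need not have the shape of the bumps, and this is what creates the additional zones.

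**Theorem 1.** Let $g$ be a probability density satisfying Assumptions 1 and 2. Suppose that $R>1$, that $Q>1$ if $u\wedge q=1$, and that $L_j>1$ whenever $r_j=1$.

1) If $\rho\le0$, then $\liminf_n\phi_n(\mathbb F_\vartheta)>0$. If $\rho>0$, then $\liminf_n\delta_n^{-\rho}\phi_n(\mathbb F_\vartheta)>0$.

2) If $\alpha<1$, the same holds for the subclass of probability densities. If $\alpha=1$ and either $u\le q$ or $g\in\mathbb L_u$, it holds for that subclass with $1/n$ in place of $\delta_n$.

## 2. Adaptive estimation over the scale of anisotropic Nikol'skii classes

### 2.1. Selection rule

Replacing $n$ by $\lfloor n/3\rfloor$, we may suppose that we have three independent samples $(Z_i)$, $(Z_i')$, $(Z_i'')$ of size $n$. For a level $k$ and $l\in\mathbb Z^d$, set
$$M_k=\mathcal F^{-1}[\chi_k/G],\qquad W_k=\Upsilon_0^{-1}3^{|\mu|}2^{|k|+\mu\cdot k},$$
$$e_{k,l}=W_k^{-1}M_k(2^{-k}l-\cdot),\qquad S_{k,l}=\sum_{i=1}^ne_{k,l}(Z_i).$$
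Parseval's identity and Assumption 1 give
$$\sum_le_{k,l}^2\equiv2^{|k|}\|e_{k,0}\|_2^2\le1. \tag{2.1}$$

For $t\in\{1,2,4,\dots\}$, the *shell* $I_{k,t}=\{l:t\le|S_{k,l}|<2t\}$ is finite by (2.1). For a nonempty shell $I=I_{k,t}$, put
$$E=|I|^{-1/2}\sum_{l\in I}\operatorname{sign}(S_{k,l})e_{k,l},$$
so that $|E|\le1$. The shell *passes the $\lambda$-test* if
$$\sum_iE(Z_i')\ge\frac t4\sqrt{|I|}+2\Big(\lambda\sum_iE^2(Z_i')\Big)^{1/2}+3\lambda .$$

Let $\gamma=\lceil4p(2+|\mu|)\rceil$ and $\lambda_k=\gamma(\ln n+|k|)$. Let $n_{k,l}$ be the number of points $Z_i''$ in the cell $\Pi_{k,l}=2^{-k}(l+[0,1)^d)$. Define $\Lambda_k$ as the least integer $m\ge\gamma$ such that
$$\sum_l(n_{k,l}-m+1)_+\le e^m.$$
A shell is *kept* if at least one of the following holds:

(a) it passes the $\lambda_k$-test;

(b) $|k|\le n$, $t\ge\Lambda_k^3$, and it passes the $\Lambda_k^3$-test.

Let $\check\psi$ be smooth and even, equal to $1$ on $[-2,2]^d$ and supported in $[-3,3]^d$. The estimator is
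$$\hat f=n^{-1}\sum W_kS_{k,l}\,\psi(2^k\cdot-l),$$
where the sum runs over all indices in kept shells. The sum is finite, since nothing is kept when $|k|>n$. We write $\hat f^{\,a}$ for the estimator that uses rule (a) alone. Neither estimator depends on $\vartheta$.

The construction borrows several known ideas:

- tensor levels for anisotropy (Neumann, 2000);
- band-limited deconvolution (Pensky and Vidakovic, 1999) and sampling expansions (Frazier and Jawerth, 1985);
- blockwise decisions (Hall et al., 1998);
- empirical variance thresholds (Juditsky and Lambert-Lacroix, 2004).

Here the blocks are formed by magnitude and checked on fresh data. Rule (b) handles isolated peaks that contain fewer than $\ln n$ observations.

### 2.2. Anisotropic Nikol'skii classes

Let $\Delta^m_{h,j}$ denote the difference of order $m$ with step $h$ in the $j$th variable.

**Definition 1.** Let $\vec\beta,\vec L\in(0,\infty)^d$ and $\vec r\in[1,\infty]^d$. Then $f\in\mathbb N_{\vec r,d}(\vec\beta,\vec L)$ if, for each $j$, $\|f\|_{r_j}\le L_j$ and there is an integer $m>\beta_j$ such that $\|\Delta_{h,j}^mf\|_{r_j}\le L_j|h|^{\beta_j}$ for all $h$.

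### 2.3. Main results

We use the notation
$$\frac1\beta=\sum_j\frac{2\mu_j+1}{\beta_j},\qquad\frac1\omega=\sum_j\frac{2\mu_j+1}{\beta_jr_j},\qquad\rho_{\rm tail}=\frac{1-1/p}{1-1/\omega+1/\beta},$$
$$\theta_0=\frac{\sum_j(\beta_jr_j)^{-1}-1}{\sum_j\beta_j^{-1}},\qquad\theta_1=\min\Big\{\theta_0,\frac1q,\min_j\frac1{r_j}\Big\},\qquad\theta_\mu=\frac{\sum_j\mu_j(\beta_jr_j)^{-1}}{1+\sum_j\mu_j\beta_j^{-1}}.$$
Put $\sigma=1/u$ if $\alpha=1$, and $\sigma=(\theta_1\wedge u^{-1})_+$ if $\alpha<1$.

#### 2.3.1. General case

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\vartheta$ be any parameter with $\rho>0$.

1) $\mathcal R[\hat f,\mathbb F_\vartheta]=O\big((n^{-1}\ln n)^\rho(\ln n)^{d+1}\big)$.

2) Suppose that one of the following holds:

- (i) $u=\infty$;
- (ii) $\alpha<1$ and $\theta_0\ne0$;
- (iii) $\alpha=1$ and $\mu$ lies outside a finite union of hyperplanes determined by $(\vec\beta,\vec r,q)$.

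Then, unless $p$ belongs to a finite set determined by $(\vec\beta,\vec r,\mu,u,q)$,
$$\mathcal R[\hat f,\mathbb F_\vartheta]=O(\delta_n^\rho).$$

Thus, under the conditions of Theorem 1, uniformly consistent estimation is possible exactly when $\rho>0$. In that case $\rho$ is the minimax exponent, and $\hat f$ is optimally adaptive over the classes in assertion 2.

#### 2.3.2. Unbounded observation density, $\alpha=1$

New exponents appear already for isotropic classes.

**Corollary 1.** Let $\alpha=1$, $u=q=1$, $\beta_j\equiv\beta_*$, $r_j\equiv r$ and $\mu_1\le\dots\le\mu_d$. For $i=0,\dots,d$, put
$$b_i=\Big[\sum_{j\le i}(1/r-\mu_j)_+-\beta_*\Big]_+,\qquad\rho_i=\frac{\beta_*-i/r+i/p}{2(\beta_*-i/r)+d+2|\mu|+b_i}.$$
Then $\rho>0$ if and only if $\beta_*>d(1/r-1/p)$, and in that case
$$\rho=\min\{\rho_{\rm tail},\rho_0,\rho_1,\dots,\rho_d\}.$$
If $d\ge2$ and $\mu_1+\beta_*<\mu_2<\dots<\mu_d<1/r$, each of these $d+2$ exponents is the strict minimum on an interval of values of $p$.

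The exponent $\rho_0$ is that of the dense zone, and $\rho_i$ corresponds to singularities along subspaces of codimension $i$.

For example, take $d=2$, $r=1$, $\beta_*=1/2$, $\mu=(1/10,9/10)$ and $p=6/5$. Then $\rho=\rho_1=5/51$. The lower bound quoted as Theorem 1 in LW has exponent $1/10$ for these parameters.

#### 2.3.3. Bounded observation density, or $\alpha<1$

**Corollary 2.** Put $\theta=\theta_1\wedge\theta_\mu$ if $\alpha=1$ and $u=\infty$. Put $\theta=\theta_1\wedge u^{-1}$ if $\alpha<1$. In both cases $\rho>0$ if and only if $\theta<1/p$, and then
$$\rho=\begin{cases}\rho_{\rm tail},&p\le p_1:=\dfrac{2+1/\beta}{1/\omega+1},\\[2mm] \dfrac{\beta}{2\beta+1},&p_1\le p\le p_2:=\dfrac{2+1/\beta}{1/\omega+\sigma},\\[2mm] \dfrac{1/p-\theta}{1/\omega+\sigma-\theta(2+1/\beta)},&p\ge p_2 .\end{cases}$$
The exceptional values of $p$ in Theorem 2 are $p_1$ and $p_2$. For all other $p$, $\delta_n=n^{-1}\ln n$ exactly when $p>p_2$ and $\sigma=0$.

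In the range considered in LW, Assumption 2 is not needed.

**Theorem 3.** Let $\alpha=1$, $u=\infty$, and let Assumption 1 hold. Suppose that $\max_jr_j>1$, $\theta_1\le\theta_\mu$, $\theta_1<1/p$ and $p\notin\{p_1,p_2\}$. Then $\mathcal R[\hat f^{\,a},\mathbb F_\vartheta]=O(\delta_n^\rho)$.

We compare these statements with LW.

$1^0$. If $q=\infty$, then $\mathfrak p$ is bounded and $\theta_1\le0\le\theta_\mu$. If $p\min_j\mu_j>1$, then $\theta_\mu>t:=\theta_1\wedge p^{-1}$. Indeed, $x_j=(1/r_j-t)/\beta_j\ge0$ and $|x|\ge1$, so $\mu\cdot x>t$. Hence Theorems 2 and 3 remove the logarithmic factors from the tail and dense zones of Theorems 3 and 4 of LW. For $\max_jr_j>1$ they do so under the hypotheses of LW.

$2^0$. The question about the restriction $p\min_j\mu_j>1$ is answered by $\theta_\mu$. When $\theta_\mu<\theta_1$, the sparse exponent changes. Consistent estimation is then also possible for $\theta_\mu<1/p\le\theta_1$. Under the restriction, Theorem 1 gives the order of the lower bound conjectured in LW, for noise satisfying Assumptions 1 and 2.

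$3^0$. For $\alpha<1$, neither the upper nor the lower bound needs any smoothness of $\check g$.

#### 2.3.4. Open problems

For the exceptional parameters we determine the exponent but not the logarithmic factor. On the boundaries treated in LW, their factor can be smaller than that of assertion 1 of Theorem 2. The hyperplanes in (iii) may include ties $\mu_i=\mu_j$. We do not track the dependence of constants on $\vec L$. We also do not know whether Assumption 2 can be dropped for $\alpha=1$ outside Theorem 3.

## 3. Proof of Theorems 1, 2 and 3

The constants $c,C>0$ may depend on $\vartheta,p,d,\alpha,g$, and $n$ is large.

### 3.1. Notation and proof outline

Write $F_k=\mathcal F^{-1}[\chi_k\check F]$ and $\Box_k=\prod_j[-2^{k_j+1},2^{k_j+1}]$. At a fixed level $k$, which is often omitted from the notation, put
$$s_l=\mathbb ES_l=\frac n{W_k}f_k(2^{-k}l),\qquad\xi_l=S_l-s_l,\qquad\nu_l=n\int e_l^2\mathfrak p,\qquad\pi_l=\mathbb En_{k,l}.$$
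Let $\tilde S_l=S_l$ on kept shells and $\tilde S_l=0$ elsewhere. The sampling theorem gives $f_k=\sum_lf_k(2^{-k}l)\psi(2^k\cdot-l)$, and the cubic partial sums of $\sum_kf_k$ tend to $f$ in $\mathbb L_1$. Hence
$$\mathcal R[\hat f,f]\le C\sum_k\varpi_k\mathcal R_k,\qquad\varpi_k=\frac{W_k2^{-|k|/p}}n,\qquad\mathcal R_k=(\mathbb E\|\tilde S-s\|_p^p)^{1/p}. \tag{3.1}$$
We bound $\mathcal R_k$ by comparing the ordered signal with the ordered noise. Each term of the resulting sum defines an almost feasible point of a linear programme. The terms then decay geometrically away from the solution set.

For a sequence $c$, let $\bar c(N)$ be the mean of the $N$ largest $|c_l|$. In sums and suprema, $N$ and $M$ run over powers of two. Put
$$\nu^{(K)}(N)=\sup_{M\ge N}(M/N)^{2/K}\bar\nu(M),\qquad\Sigma(N)=\sup_{N\le|I|<2N,\ \pm}\frac n{|I|}\int\Big(\sum_{l\in I}\pm e_l\Big)^2\mathfrak p .$$
For integers $y\le|k|$, let $\mathcal E_k(y)=2^y\sup|\int H\mathfrak p|$. The supremum is over functions $H$ with spectrum in $\Box_{k+1}$, $\|H\|_\infty\le1$ and $\|H\|_1\le2^{-y}$.

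Fix a function $\Phi$ with spectrum in $[-1,1]^d$ such that $\Phi\ge1$ on $[0,1]^d$ and $\Phi(x)\asymp\prod_j(1+x_j^2)^{-1}$. One may take a multiple of the tensor power of $x^{-2}\sin^2(x/2)+(x-\pi)^{-2}\cos^2(x/2)$.

Let $x(a,y)$ have coordinates $(y/r_j-a)/\beta_j$. The coordinates of $x(\theta_0,1)$ sum to one. So for $z\ge0$ and $v\le|z|$, those of $z'=z-vx(\theta_0,1)$ have a nonnegative sum, and
$$A(z,v)\le\theta_0v-\max_j\beta_jz_j'\le\theta_0v-c|z-vx(\theta_0,1)|. \tag{3.2}$$
Let $(P_\sigma)$ be the programme obtained from $(P)$ by imposing $z=x$ and replacing $B(z,v)$ by $v\wedge\sigma v$. By (3.2) and the definition of $\sigma$, we have $B(z,v)\le v\wedge\sigma v$ on the feasible set of $(P)$. Thus replacing $z$ by $x$ maps feasible points of $(P)$ to feasible points of $(P_\sigma)$.

### 3.2. Auxiliary statements

The propositions are proved in Section 4 and the lemmas in the Appendix.

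If rule (b) is in force at level $k$, put
$$\ell_k=(\mathbb E\Lambda_k^{3p})^{1/p},\qquad\mathcal T_k^p=\mathbb E\Big[e^{-\Lambda_k^3}\sum_l|\xi_l|^p1_{\{|\xi_l|\ge\Lambda_k^3/2\}}\Big].$$
Otherwise put $\ell_k=\infty$ and $\mathcal T_k=0$.

**Proposition 1.** Under Assumption 1, for every $K\ge p$ and with $C$ independent of $K$,
$$\mathcal R_k\le C\sum_NN^{1/p}\min\Big\{\bar s(N),\sqrt{K\nu^{(K)}(N)}+K+\zeta(N)\Big\}+Cn^3e^{-\lambda_k/p}+C\mathcal T_k,$$
where
$$\zeta(N)=\min\Big\{\sqrt{\lambda_k\Sigma(N)/N}+\lambda_k/\sqrt N,\ \sqrt{\ell_k\Sigma(N)}+\ell_k\Big\}.$$

**Proposition 2.** Let $\eta_k=1\wedge(n2^{-|k|}\|\mathfrak p_k\|_\infty)$. Then $\sum_k\varpi_k\mathcal T_k\le C\sum_k\varpi_k\eta_k$. Moreover, for every fixed integer $m\ge\gamma$ and all $|k|\le n$,
$$\ell_k\le C_m\big(1+\ln(1\vee\|\pi\|_m)\big)^3.$$

**Proposition 3.** Let $f\in\mathbb F_\vartheta$ and $N=2^{|k|-y}$. Then
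$$\bar s(N)\le CnW_k^{-1}2^{A(k,y)}. \tag{3.3}$$
Under Assumption 2 we also have
$$\bar s(N)+\bar\nu(N)+\Sigma(N)+\bar\pi(N)\le Cn2^{-|k|}\mathcal E_k(y), \tag{3.4}$$
$$\mathcal E_k(y)\le C\sum_{z\le k}2^{B(z,\,y\wedge|z|)}. \tag{3.5}$$
If in addition $\alpha=1$, or $u=\infty$, or $\theta_0\ne0$, then
$$\mathcal E_k(y)\le C2^{y\wedge\sigma y}. \tag{3.6}$$

**Proposition 4.** Let $\rho>0$. The solution set of $(P)$ is bounded, and its projection on $(y,x,z)$ has dimension at most $d+1$.

Under the conditions of assertion 2 of Theorem 2, there is a programme $(P')\in\{(P),(P_\sigma)\}$ with value $\rho$ and the following properties. In cases (i) and (ii), $(P')=(P_\sigma)$.

1) All solutions share the same values $(a^*,y^*,x^*,b^*,z^*)$ and give equality in (1.4). The number $b^*$ is the largest $b$ allowed by (1.3) at $(x^*,y^*)$.

2) If $\delta_n=1/n$, all solutions have $v=y$.

3) If $\delta_n=1/n$ and $y^*=|x^*|$, then $|x^*|-b^*=1$.

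**Lemma 1.** Let $\mathbf s\in[1,\infty]$.

1) If $F$ has spectrum in $\Box_k$, then
$$\Big\|\big(\sup_{\Pi_{k,l}}|F|\big)_l\Big\|_{\mathbf s}\le C2^{|k|/\mathbf s}\|F\|_{\mathbf s},\qquad\|\Delta^m_{h,j}F\|_{\mathbf s}\le C_m(1\wedge2^{k_j}|h|)^m\|F\|_{\mathbf s}.$$

2) For $f\in\mathbb F_\vartheta$ and all $y$, $\inf_{\mathbf s}2^{y/\mathbf s}\|f_k\|_{\mathbf s}\le C2^{A(k,y)}$.

3) Under Assumption 2, $\|\mathfrak p_k\|_{\mathbf s}\le C2^{-\mu\cdot k}\|f_k\|_{\mathbf s}$ and $\|\sum_{z\le k}M_z\|_1\le C2^{\mu\cdot k}$.

**Lemma 2.** Suppose that the linear programme $\min\{\ell(\mathbf w):\mathbf M\mathbf w\le\mathbf h\}$ has finite value $\ell^*$ and solution set $O$. There are $c,C>0$ such that, for all $\mathcal L>0$ and $V\ge0$,
$$\mathbf M\mathbf w\le\mathcal L\mathbf h+V\quad\Longrightarrow\quad\ell(\mathbf w)\ge\mathcal L\ell^*+c\operatorname{dist}(\mathbf w,\mathcal LO)-CV .$$

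### 3.3. Proof of Theorem 2

For assertion 1 let $(P')=(P)$. For assertion 2 take $(P')$ from Proposition 4. Let $O$ be its solution set, which is bounded. When $(P')=(P_\sigma)$, sums over $z$ below reduce to $z=k$, and $B(z,v)$ means $v\wedge\sigma v$. With this convention (3.6) takes the form (3.5).

$1^0$. *Reduction to the programme.* Let $K\ge p\vee3$. Put
$$\kappa=K+\min\{\lambda_k2^{(y-|k|)/2},\ell_k\},\qquad\tilde{\mathcal E}=\sup_{v\le y}2^{2(y-v)/K}\mathcal E_k(v).$$
We claim that
$$\mathcal R[\hat f,f]\le\frac Cn+C\sum_k\sum_{y\le|k|}2^{-y/p}\min\Big\{2^{A(k,y)},\ 2^{\mu\cdot k}\tilde{\mathcal E},\ 2^{\mu\cdot k}\big(\kappa2^{|k|}\tilde{\mathcal E}/n\big)^{1/2}\Big\}. \tag{3.7}$$
Insert Proposition 1 into (3.1). The main sum is bounded by (3.3), (3.4) and $\bar s\wedge\kappa\le\sqrt{\kappa\bar s}$. The choice of $\gamma$ gives $\sum_k\varpi_kn^3e^{-\lambda_k/p}\le C/n$.

By Lemma 1 and the definition of $\mathcal E_k$,
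$$\|\mathfrak p_k\|_\infty\le C\min\{2^{A(k,|k|)-\mu\cdot k},\ \mathcal E_k(|k|)\}.$$
Hence $\varpi_k\eta_k$ is at most a constant times the term $y=|k|$ of (3.7). Proposition 2 now completes the proof of (3.7).

The term $C/n$ is negligible. Indeed, the point $y=v=b=0$, $z=0$, $a=-\beta/(2\beta+1)$, $x=x(a,0)$ is feasible, so $\rho<1/2$.

By (3.5),
$$\tilde{\mathcal E}\le C\sum_z\max_{v\le y\wedge|z|}2^{B(z,v)+2(y-v)/K}.$$
For each $(k,y,z)$ choose a maximizing $v$, and put $b=B(z,v)$ and $\epsilon=2(y-v)/K$. The minimum in (3.7) is subadditive in $\tilde{\mathcal E}$. So the double sum is at most $C\sum_{k,y,z}2^{a-y/p}$, where
$$a=\min\Big\{A(k,y),\ \mu\cdot k+b+\epsilon,\ \mu\cdot k+\tfrac12\big(|k|+b+\epsilon+\log_2(\kappa/n)\big)\Big\}.$$
Replace the constant $1$ in (1.4) by $\mathcal L$. The point $\mathbf w=(a,y,k,b,v,z)$ then violates the constraints by at most
$$V=\epsilon+(\mathcal L+\log_2(\kappa/n))_+.$$
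With $\Delta=\operatorname{dist}(\mathbf w,\mathcal LO)$, Lemma 2 gives
$$a-y/p\le-\rho\mathcal L-c\Delta+CV. \tag{3.8}$$

In each of the three cases below we show that
$$V\le C+C'\Delta/K+3\log_2(1+\Delta), \tag{3.9}$$
with $C'$ independent of $K$. For large $K$ it follows that $2^{a-y/p}\le C2^{-\rho\mathcal L-c\Delta/2}$.

Now $\Delta$ is at least the distance from the integer point $(y,k,z)$ to the projection of $\mathcal LO$. In assertion 2 this projection is a point, so the sum is $O(2^{-\rho\mathcal L})$. In assertion 1 it is covered by $C\mathcal L^{d+1}$ unit balls, so the sum is $O(2^{-\rho\mathcal L}\mathcal L^{d+1})$. It remains to prove (3.9).

$2^0$. *Assertion 1, and assertion 2 with $\delta_n=n^{-1}\ln n$.* Take $\mathcal L=\log_2(n/\ln n)$ and $K=\ln n$. Since $O$ is bounded, both $y-v$ and $\kappa$ are at most $C(\ln n+\Delta)$. This gives (3.9).

$3^0$. *The case $\delta_n=1/n$, $y^*<|x^*|$.* Take $\mathcal L=\log_2n$ and a large constant $K$. Since $v=y$ on $O$, we have $y-v\le C\Delta$. Also
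$$\lambda_k\le C(\mathcal L+\Delta),\qquad|k|-y\ge(c\mathcal L-C\Delta)_+.$$
Considering separately $\Delta\le c'\mathcal L$ and $\Delta>c'\mathcal L$ for small $c'$, we get $\kappa\le C(1+\Delta)$. This gives (3.9).

$4^0$. *The case $\delta_n=1/n$, $y^*=|x^*|$.* Take $\mathcal L$ and $K$ as in $3^0$, so that again $y-v\le C\Delta$. Put $D=|k-\mathcal Lx^*|$. It suffices to prove $\kappa\le C(1+D)^3$. For $|k|>n$ this follows from $\lambda_k\le CD$, so let $|k|\le n$.

Consider the maximization of $B(z,v)$ over $v\le|z|$ and $0\le z\le x^*$, with $z=x^*$ in the case of $(P_\sigma)$. By Proposition 4 its value is $b^*$, and its only solution is $(x^*,|x^*|)$. Applying Lemma 2 to this programme, we get, for the $z$ occurring in (3.5) and $v=y\wedge|z|$,
$$B(z,v)\le\mathcal Lb^*-c|z-\mathcal Lx^*|-c(|k|-y)+CD.$$
Sum over $z$ and use (3.4) and $|x^*|-b^*=1$. This yields $\bar\pi(N)\le C2^{CD}N^{-c}$. Thus $\|\pi\|_m\le C2^{CD}$ for a fixed large $m$. Proposition 2 gives $\ell_k\le C(1+D)^3$. ∎

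### 3.4. Proof of Theorem 3

Here $\sigma=0$ and $\mathfrak p\le Q$. By (2.1), $\nu_l\le nQ2^{-|k|}$ and $\sum_l\nu_l\le n$. Plancherel's theorem and Assumption 1 give $\|\sum_lc_le_l\|_2^2\le C2^{-|k|}\|c\|_2^2$, so $\Sigma(N)\le Cn2^{-|k|}$.

For $N=2^{|k|-y}$, put
$$b=v=y\wedge0,\qquad\epsilon=2(y-v)/K,\qquad\kappa=K+\lambda_k2^{(y_+-|k|)/2}.$$
The second entry of the minimum in Proposition 1 is at most $C(\kappa n2^{b+\epsilon-|k|})^{1/2}+C\kappa$. Together with (3.3), this bounds the risk by $C/n+C\sum_{k,y}2^{a-y/p}$, where
$$a=A(k,y)\wedge\Big[\mu\cdot k+\max\Big\{\tfrac12\big(|k|+b+\epsilon+\log_2\tfrac\kappa n\big),\ |k|+\log_2\tfrac\kappa n\Big\}\Big].$$

Let $x=x(a,y)$, so that $x\ge k$. If $y\ge0$, then $a\le\theta_1y\le\theta_\mu y$ by (3.2), which means $a\le\mu\cdot x$. If $y<0$, then $a\le y=b$. In both cases $a\le\mu\cdot x+b$.

When the second entry of the maximum is the larger one, add this inequality to the resulting bound on $a$. Whichever entry is larger, we obtain
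$$2a+\mathcal L+|x-k|\le2\mu\cdot x+|x|+b+V,$$
with $V$ as in Section 3.3.

So (3.8) holds for the point $(a,y,x,b,v,x)$ and the programme $(P_0)$. Since (1.4) is an equality on $O$, we also have $|x-k|\le C\Delta+V$. After a change of constants, (3.8) therefore holds with $\Delta+|x-k|$ in place of $\Delta$.

For $p>p_2$ we conclude as in $2^0$ above. For $p<p_2$, the solution found in Section 5.3 has $y^*\le0$, and $|x^*|>0$ because $\max_jr_j>1$. We conclude as in $3^0$, using $|k|-y_+$ in place of $|k|-y$. ∎

### 3.5. Proof of Theorem 1

$1^0$. *Construction.* If $\rho>0$, take a solution of $(P)$, with $v<y$ if possible. Otherwise take a feasible point with $a\ge y/p$. Put
$$\mathcal L=\log_2(1/\delta_n),\quad k=\lceil\mathcal Lx\rceil,\quad k'=\lceil\mathcal Lz\rceil,\quad N=2^{|k|-\lfloor\mathcal Ly\rfloor},\quad h=2^{\mathcal L(a-\mu\cdot x)}.$$
Choose a set $\mathcal D'$ of $2^{|k'|-\lfloor\mathcal Lv\rfloor}$ cells of level $k'$. Let $\mathcal D$ index the cells of level $k$ inside them.

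Let $\varphi$ be the tensor power of the Meyer wavelet (Meyer, 1992). It is a real Schwartz function with orthonormal integer translates and spectrum in $\{2\pi/3\le|t_j|\le8\pi/3\ \forall j\}$. Set
$$U=2^{\mathcal Lb}\sum_{l\in\mathcal D'}\Phi(2^{k'}\cdot-l),\qquad\varphi_l=h\varphi(2^k\cdot-l).$$
Apply in each coordinate the bound $\sum_{l=0}^{m-1}(1+(mt-l)^2)^{-1}\le C(1+t^2)^{-1}$. It gives
$$\sum_{l\in\mathcal D}|\varphi_l|\le C_0h2^{-\mathcal Lb}U\le C_0U. \tag{3.10}$$

Choose $N$ disjoint groups of $J$ cells in $\mathcal D$, where $J=1$ if $\delta_n=1/n$ and $J=|\mathcal D|/N$ otherwise. In both cases $\ln(J+1)\ge cn\delta_n$. A word $\mathbf i\in\{0,\dots,J\}^N$ selects at most one cell from each group. Let $\Psi_{\mathbf i}$ be the sum of the selected $\varphi_l$.

A Hamming ball of radius $N/8$ contains at most $2^{0.55N}J^{N/8}$ words. Greedy selection therefore gives at least $\max\{2,(J+1)^{N/4}\}$ words at mutual distance at least $N/8$. For these words put
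$$f_{\mathbf i}=(1-\varepsilon\|U\|_1)f_\flat+\varepsilon T^{-1}\big(U+\Psi_{\mathbf i}/(2C_0)\big).$$
Here $f_\flat$ is a fixed Gaussian density. Its variance is so large that the Nikol'skii bounds and the bounds on its $\mathbb L_1$, $\mathbb L_q$ and $\mathbb L_u$ norms hold with strictly smaller radii. On functions with spectrum in $\Box_k$, $T^{-1}$ is convolution with $\sum_{z\le k+1}M_z$.

$2^0$. *Membership.* By (3.10), $Tf_{\mathbf i}\ge\varepsilon U/2$ for small $\varepsilon$, and $\int Tf_{\mathbf i}=1$. Lemma 1 gives, for all $\mathbf s$,
$$\|U\|_{\mathbf s}\le C2^{\mathcal L(b-v/\mathbf s)},\quad\|T^{-1}U\|_{\mathbf s}\le C2^{\mathcal L(b+\mu\cdot z-v/\mathbf s)},\quad\|T^{-1}\Psi_{\mathbf i}\|_{\mathbf s}\le C2^{\mathcal L(a-y/\mathbf s)}. \tag{3.11}$$
By (1.3), the first norm is bounded for $\mathbf s\in\{1,u\}$, and the other two are bounded for $\mathbf s\in\{1,q\}$. For $\mathbf s=r_j$ the last two are at most $C2^{-\beta_jk_j'}$ and $C2^{-\beta_jk_j}$ respectively. The difference inequality in Lemma 1 now shows that $f_{\mathbf i}\in\mathbb F_\vartheta$ for a small fixed $\varepsilon$.

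$3^0$. *Separation and divergence.* For distinct selected words, let $F=T^{-1}(\Psi_{\mathbf i}-\Psi_{\mathbf i'})$. Assumption 2 gives $|G|\le C2^{-\mu\cdot k}$ on the spectrum of $F$. By orthogonality, $\|F\|_2^2\ge c2^{\mathcal L(2a-y)}$. Since $\|F\|_2^2\le\|F\|_p\|F\|_{p/(p-1)}$, (3.11) yields
$$\|F\|_p\ge c2^{\mathcal L(a-y/p)}.$$
By (3.10) and (1.4), the Kullback divergence between the two samples is at most
$$Cn\varepsilon\int\frac{(\Psi_{\mathbf i}-\Psi_{\mathbf i'})^2}{U}\le Cn\varepsilon Nh^22^{-\mathcal Lb-|k|}\le C\varepsilon Nn\delta_n .$$
For small $\varepsilon$, this is an arbitrarily small fraction of the logarithm of the number of words. Under this condition the minimax risk is at least a constant times the separation (Tsybakov, 2009, Theorems 2.2 and 2.5). Assertion 1 follows.

$4^0$. *Probability densities.* For $\alpha=0$, the $f_{\mathbf i}$ are densities with $\|f_{\mathbf i}\|_u\le Q$. They therefore belong to $\mathbb F_\vartheta$ for every $\alpha<1$. The programme is the same, and adding noise cannot increase the divergence.

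For $\alpha=1$, take $\mathcal L=\log_2n$ and $J=1$. Write $\Phi^{[k]}=2^{|k|}\Phi(2^k\cdot)$. Add to every $f_{\mathbf i}$ the function
$$C_1\varepsilon\Big(|T^{-1}U|\star\Phi^{[k']}+\sum_l|T^{-1}\varphi_l|\star\Phi^{[k]}\Big),$$
where the sum is over the $N$ chosen cells. Reduce the weight of $f_\flat$ by the mass of this function.

A function $F$ with spectrum in $\Box_{k+3}$ is reproduced by a Schwartz kernel, so $|F|\le C|F|\star\Phi^{[k]}$. Hence the new functions are nonnegative for large $C_1$. The added terms have spectra in $\Box_{k'}$ and $\Box_k$ and obey the last two bounds in (3.11). Their images under $T$ are bounded in $\mathbb L_u$ if $u\le q$ or $g\in\mathbb L_u$. Steps $2^0$ and $3^0$ therefore still apply. ∎

## 4. Proofs of Propositions 1–4

Let $|E|\le1$, $\nu=n\int E^2\mathfrak p$ and $\xi=\sum_i(E(Z_i)-\mathbb EE(Z_i))$. The inequalities of Bennett and Bernstein (Boucheron et al., 2013, Chapter 2) give
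$$\mathbb P(\xi\ge t)\le(1+t/\nu)^{-t/2},\quad\mathbb P(\xi\ge\sqrt{2\nu\lambda}+\lambda)\le e^{-\lambda},\quad(\mathbb E|\xi|^{2p})^{\frac1{2p}}\le C(\sqrt\nu+1). \tag{4.1}$$
The first of these and Bernoulli's inequality yield
$$\mathbb P(|\xi|\ge t)\le2(2K\nu/t^2)^K,\qquad t\ge2K. \tag{4.2}$$

### 4.1. Proof of Proposition 1

$1^0$. *The test.* Condition on the first and third samples. For a shell $I=I_{k,t}$ with $N\le|I|<2N$, put
$$m_t=|I|^{-1}\sum_{l\in I}\operatorname{sign}(S_l)s_l.$$
Then $\bar s(|I|)\ge m_t$ and $\bar\xi(|I|)\ge t-m_t$. The test statistic equals $m_t\sqrt{|I|}+\xi$, with $\xi$ as in (4.1) for the second sample and $\nu\le\Sigma(N)$. Let $\hat\nu=\sum_iE^2(Z_i')$.

Since $\mathbb Ee^{-\hat\nu}\le e^{-\nu/2}$, we have $\nu\le2(\hat\nu+\lambda)$ with probability at least $1-e^{-\lambda}$. Hence, by (4.1),
$$m_t<t/4\quad\Longrightarrow\quad\mathbb P(\text{the }\lambda\text{-test is passed})\le2e^{-\lambda}. \tag{4.3}$$
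If $m_t\ge t/2$, failure of the test implies $t\sqrt N/4\le|\xi|+2\sqrt{\lambda\hat\nu}+3\lambda$. Apply the moment bound in (4.1) to $E$ and to $E^2$. Markov's inequality gives
$$m_t\ge t/2\quad\Longrightarrow\quad\mathbb P(I\text{ is not kept})\le1\wedge\big(C\hat\zeta(N)/t\big)^{2p}, \tag{4.4}$$
where $\hat\zeta$ is $\zeta$ with $\Lambda_k^3$ in place of a finite $\ell_k$. For $t<\Lambda_k^3$ the bound involving $\Lambda_k$ is trivial.

$2^0$. *Decomposition of the error.* Call $l$ *misjudged* if it is kept and $|\xi_l|>|s_l|$, or if it is not kept and $|s_l|>|\xi_l|$. In these two cases $|S_l|\le2|\xi_l|$ and $|S_l|\le2|s_l|$ respectively. Moreover,
$$|\tilde S_l-s_l|\le|s_l|\wedge|\xi_l|+|S_l|1_{\{l\text{ misjudged}\}}.$$
Put
$$\Gamma=\sum_NN^{1/p}\min\{\bar s(N),\bar\xi(N)+1\}.$$
Ordering the entries shows that the first term has $\ell_p$-norm at most $\Gamma$. In the same way, the misjudged indices with $|S_l|<1$ contribute at most $2\Gamma$. There remain three kinds of shells.

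*Kept with $m_t\ge t/4$, or not kept with $m_t<t/2$.* If the number of misjudged indices lies in $[N,2N)$, then $t\le4(\bar s(N)\wedge\bar\xi(N))$. The shell contributes at most $2t(2N)^{1/p}$. Summing first over dyadic $t$ and then over $N$ gives $C\Gamma$.

*Not kept with $m_t\ge t/2$.* If $N\le|I|<2N$, then $t\le2\bar s(N)$. By (4.4) and Minkowski's inequality, the conditional risk of these shells is at most
$$C\sum_NN^{1/p}\sum_{t\le2\bar s(N)}t\big(1\wedge\hat\zeta(N)/t\big)^2\le C\sum_NN^{1/p}\big(\bar s(N)\wedge\hat\zeta(N)\big).$$
Averaging over the third sample replaces $\hat\zeta$ by $\zeta$.

*Kept with $m_t<t/4$.* By (2.1), $\|S\|_2\le n$, so $\sum_{|S_l|\ge1}|S_l|^p\le n^{p+2}$. By (4.3), the $p$th moment of this contribution is at most $2e^{-\lambda_k}n^{p+2}+C\mathcal T_k^p$.

$3^0$. *The ordered noise.* Let $I_0$ index the $N$ largest $\nu_l$, and put $\tau=(2K\nu^{(K)}(N))^{1/2}+2K$. Then
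$$\bar\xi(N)\le\frac1N\sum_{l\in I_0}|\xi_l|+\tau+\Big(\frac1N\sum_{l\notin I_0}|\xi_l|^p1_{\{|\xi_l|\ge\tau\}}\Big)^{1/p}.$$
By (4.1), the first term has $\mathbb L_p(\mathbb P)$-norm at most $C(\sqrt{\bar\nu(N)}+1)$. Next,
$$\sum_{l\notin I_0}\nu_l^K\le\sum_{M\ge N}M\bar\nu(M)^K\le2N\,\nu^{(K)}(N)^K.$$
Thus (4.2) gives $\sum_{l\notin I_0}\mathbb P(|\xi_l|\ge t)\le4N(\tau/t)^{2K}$ for $t\ge\tau$. Integration yields $(\mathbb E\bar\xi(N)^p)^{1/p}\le C\tau$. Minkowski's inequality applied to $\Gamma$ finishes the proof. ∎

### 4.2. Proof of Proposition 2

For an integer $m\ge\gamma$, put $K=\gamma m$ and $P=1\vee\|\pi\|_m$. Let
$$\Omega_k=\max_{z\le k}\eta_z2^{-(2+|\mu|)|k-z|}.$$

$1^0$. We have $\nu_l\le\sum_{l'}\pi_{l'}\sup_{\Pi_{k,l'}}e_l^2$. By Lemma 1 and (2.1), this is a convolution of $\pi$ with a sequence of bounded sum. Hence $\|\nu\|_K\le C\|\pi\|_K$. Since $m^3/2\ge2K$, integrating (4.2) gives
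$$\sum_l\mathbb E|\xi_l|^p1_{\{|\xi_l|\ge m^3/2\}}\le4\|\nu\|_K^K\le(C\|\pi\|_K)^K. \tag{4.5}$$

$2^0$. Let $F(\cdot)=n\int\Phi(2^k(t-\cdot))\mathfrak p(t)\,dt$. Then
$$\|\pi\|_\infty\le\|F\|_\infty,\qquad\|F\|_m\le C2^{-|k|/m}P,\qquad F=\sum_{z\le k}F_z.$$
Young's inequality gives both $\|F_z\|_\infty\le C2^{|z|/m}\|F\|_m$ and $\|F_z\|_\infty\le Cn2^{-|k|}\|\mathfrak p_z\|_\infty$. Therefore $\|F_z\|_\infty\le CP\epsilon_z$, where $\epsilon_z=\eta_z\wedge2^{-|k-z|/m}$.

Since $\sum_z\epsilon_z^{1/2}\le Cm^d$, we get $\|\pi\|_\infty\le Cm^dP\max_z\epsilon_z^{1/2}$. Also $\epsilon_z^{(K-m)/2}\le\eta_z^p2^{-\gamma|k-z|/4}$. It follows that
$$\|\pi\|_K^K\le P^m\|\pi\|_\infty^{K-m}\le(Cm^dP)^K\Omega_k^p. \tag{4.6}$$

$3^0$. We show that
$$\mathbb P(\Lambda_k=m)\,P^K\le e^{Cm^2}. \tag{4.7}$$
We may assume $P\ge e^{8m}$ and $m\le n$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, the expectation of a product of nonnegative decreasing functions of distinct counts is at most the product of the expectations. Thus
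$$\mathbb P(\Lambda_k=m)\le\exp(e^m)\prod_l\mathbb Ee^{-(n_{k,l}-m+1)_+}.$$
Each factor is at most $e^{m-\pi_l/2}$, and also at most $\exp(-\mathbb P(n_{k,l}\ge m)/2)$. Splitting the sample into $m$ groups shows that
$$\mathbb P(n_{k,l}\ge m)\ge\Big(\frac{1\wedge\pi_l}{4m}\Big)^m.$$

If some $\pi_l>\sqrt P$, use the first bound for that factor. Otherwise $1\wedge\pi_l\ge\pi_l/\sqrt P$ for all $l$, and so $\sum_l\mathbb P(n_{k,l}\ge m)\ge(\sqrt P/(4m))^m$. In both cases
$$\mathbb P(\Lambda_k=m)\le\exp\big(e^m+m-\sqrt P/(8m)\big)\le\exp(-P^{1/4}).$$
Since $P^K\exp(-P^{1/4})\le(4K)^{4K}$, (4.7) follows.

$4^0$. By independence of the samples and (4.5)–(4.7),
$$\mathcal T_k^p\le\Omega_k^p\sum_me^{-m^3+Cm^2}\le C\Omega_k^p.$$
For $z\le k$ we have $\varpi_k\le2^{(1+|\mu|)|k-z|}\varpi_z$. Summing over $k$ proves the first assertion.

For $m'\ge m$, Markov's inequality gives
$$\mathbb P(\Lambda_k>m')\le e^{-m'}\sum_l\mathbb E\binom{n_{k,l}}m\le e^{-m'}P^m.$$
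This proves the second assertion. ∎

### 4.3. Proof of Proposition 3

The bound (3.3) follows from $\bar s(N)\le N^{-1/\mathbf s}\|s\|_{\mathbf s}$ and Lemma 1.

Assumption 2 and Lemma 1 give $\|e_l\|_1\le C2^{-|k|}$ and $\sum_l|e_l|\le C$. For $|I|<2N$, each of the functions
$$\sum_I\pm e_l,\qquad\sum_Ie_l^2,\qquad\Big(\sum_I\pm e_l\Big)^2,\qquad\sum_I\Phi(2^k\cdot-l)$$
is therefore a bounded multiple of a function $H$ admissible for $\mathcal E_k(y)$. This proves (3.4).

For admissible $H$ we have $\int H\mathfrak p=\sum_{z\le k+2}\int H\mathfrak p_z$. Put $v=y\wedge|z|$. Hölder's inequality and Lemma 1 give
$$\Big|\int H\mathfrak p_z\Big|\le C2^{-y}\inf_{\mathbf s}2^{v/\mathbf s}\|\mathfrak p_z\|_{\mathbf s}\le C2^{-y+A(z,v)-\mu\cdot z}.$$
On the other hand, $\|H_z\|_1\le C2^{-y}$ and $\|H_z\|_\infty\le C2^{v-y}$. Integrating (1.1) over the level sets of $|H_z|$ gives
$$\Big|\int H\mathfrak p_z\Big|=\Big|\int H_z\mathfrak p\Big|\le Q\|H_z\|_\infty^{1/u}\|H_z\|_1^{1-1/u}\le C2^{-y+v/u}.$$
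Replacing $z$ by $z\wedge k$ changes only the constants. This proves (3.5).

For (3.6), note that $\mathcal E_k(y)\le2^y\wedge Q2^{y/u}$. This suffices if $y\le0$, or $\alpha=1$, or $u=\infty$. In the remaining case, $\|\mathfrak p\|_{\mathbf s}\le C\|f\|_{\mathbf s}$ gives $\mathcal E_k(y)\le C2^{y/\mathbf s}$ for $\mathbf s\in\{q,r_1,\dots,r_d\}$. Finally, since $\theta_0\ne0$, (3.5) and (3.2) give
$$\mathcal E_k(y)\le C\sum_{v=0}^y2^{\theta_0v}\le C2^{(\theta_0)_+y}.\qquad∎$$

### 4.4. Proof of Proposition 4

$1^0$. Consider either programme, and suppose that its value is positive. The constraints (1.3) are homogeneous. So (1.4) is an equality at every solution, since otherwise the solution could be shrunk. Increasing $x$ or $b$ would make (1.4) strict. Hence at a solution $x=x(a,y)$, $A(x,y)=a$, and $b$ is maximal. Since $y/p-a$ is fixed, the dimension bound follows.

A recession direction of the solution set of $(P)$ satisfies (1.3), $a=y/p$ and $2a=2\mu\cdot x+|x|+b$. These relations imply $y\ge0$ and $b\ge|x|$. If $z\ne0$, then $b\le A(z,v)<|z|\le|x|$, which is impossible. So $z=0$ and $b\le v\le0$. This forces $x=0$, and then all coordinates vanish. The solution set is therefore bounded.

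$2^0$. The projection of a feasible set on $(a,y)$ is a polygon that does not depend on $p$. For all but finitely many $p$, the optimal $(a,y)$ is therefore unique, and by $1^0$ so are $x$ and $b$. In cases (i) and (ii), Section 5.3 shows that $(P_\sigma)$ has value $\rho$. Property 1 follows in these cases.

Now let $\alpha=1$ and $u<\infty$. Put $h(z,v)=A(z,v)-\mu\cdot z$ on
$$\mathcal C=\{(z,v):0\le z\le x^*,\ v\le y^*\wedge|z|\}.$$
The solutions of $(P)$ correspond to the maximizers of $h\wedge(v/u)$ on $\mathcal C$, and the maximum is $b^*$.

Suppose that $h>b^*$ at some solution. By convexity, deleting the constraints $b\le h$, which are inactive there, changes neither the value nor the uniqueness of $(a,y)$. The resulting programme relaxes $(P_\sigma)$, which in turn relaxes $(P)$. We take $(P')=(P_\sigma)$.

Otherwise $h=b^*$ at all solutions. If one of them has $v/u>b^*$, concavity shows that they all maximize $h$ on $\mathcal C$. If none has, they all maximize $h$ on the slice $v=ub^*$.

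In both cases we maximize $a_0-\mu\cdot z$ over a polyhedron in $(a_0,z,v)$, where $a_0\le A(z,v)$. The constraint normals belong to a finite set determined by $(\vec\beta,\vec r,q)$. So the direction space of the optimal face is one of finitely many subspaces. In each such subspace on which $z$ is not identically zero, fix a vector $(a_0',z',v')$ with $z'\ne0$. If $\mu$ avoids all the hyperplanes $\mu\cdot z'=a_0'$, the optimal $z$ is unique. We take $(P')=(P)$.

$3^0$. Suppose that a solution of $(P_\sigma)$ has $v<y$. Maximality of $b$ forces $\sigma=0$, $y>0$ and $b=0$. Setting $z=0$ and $v=0$ then gives a solution of $(P)$ with $v<y$. This proves property 2.

Under the hypotheses of property 3, a solution of $(P)$ has $v=y=|x|$, and hence $z=x$. Then
$$b\le A(x,y)-\mu\cdot x=a-\mu\cdot x\le b.$$
Equality in (1.4) gives $|x|-b=1$. ∎

## 5. Appendix

### 5.1. Proof of Lemma 1 and of the claims in Section 1.3

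Assertion 1 follows from the identity $F=F\star2^{|k|}\psi(2^k\cdot)$, the rapid decay of $\psi$ and its derivatives, and Young's inequality.

For assertion 2, we have $\|f_k\|_{\mathbf s}\le C\|f\|_{\mathbf s}$ for all $\mathbf s$. For $k_j\ge1$, write
$$\chi(t)-\chi(2t)=(e^{5it/2}-1)^m\Theta_m(t).$$
On $1/2\le|t|\le2$ we have $|e^{5it/2}-1|>1.1$. Hence $\|\mathcal F^{-1}\Theta_m\|_1\le C$, uniformly in $m$. With $h=\frac52\,2^{-k_j}$, this gives
$$\|f_k\|_{r_j}\le C\|\Delta_{h,j}^mf\|_{r_j}\le C2^{-\beta_jk_j}.$$

For assertion 3, the sum of the $\chi_z$ with $\max_j|z_j-k_j|\le1$ equals one on the support of $\chi_k$. This gives the first bound. For $\alpha=1$, the second bound is a geometric sum. For $\alpha<1$, Wiener's lemma states that $1/G$ is the Fourier transform of a finite measure, because $G$ is bounded away from zero. This gives the second bound, and also Assumption 2.

Finally, the Cauchy–Schwarz inequality and Plancherel's theorem give
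$$\|\mathcal F^{-1}\Theta\|_1\le C\sum_J\Big\|\Big(\prod_{j\in J}\partial_j\Big)\Theta\Big\|_2.$$
Applied to $\Theta=(\chi_kG^{\pm1})(2^k\cdot)$, this shows that Assumption 1 and (1.2) imply Assumption 2. ∎

### 5.2. Proof of Lemma 2

By Hoffman (1952), the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. The constant depends only on the constraint matrix.

So there is $\mathbf w'$ with $\mathbf M\mathbf w'\le\mathcal L\mathbf h$ and $|\mathbf w-\mathbf w'|\le CV$. A second application, with the additional constraint $\ell\le\mathcal L\ell^*$, gives $\operatorname{dist}(\mathbf w',\mathcal LO)\le C(\ell(\mathbf w')-\mathcal L\ell^*)$. The lemma follows by combining the two bounds. ∎

### 5.3. Proof of Corollary 2

In $(P_\sigma)$ we may take $x=x(a,y)$, $v=y$ and $b=y\wedge\sigma y$. For $x\ge0$, the inequality $|x|\ge y$ means $a\le\theta_0y$, and $a\le\mu\cdot x$ means $a\le\theta_\mu y$. The projection of the feasible set on $(a,y)$ is therefore given by
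$$a\le y\wedge\theta y,\qquad(2+1/\beta)a+1\le y/\omega+(y\wedge\sigma y).$$

Put $D=1/\omega+\sigma-\theta(2+1/\beta)$. With $x=x(\theta,1)$,
$$D=2(\mu\cdot x+\sigma-\theta)+|x|-\sigma\ge1-\sigma>0.$$
The polygon has three vertices:
$$a=y=-\frac1{1-1/\omega+1/\beta};\qquad y=0,\ a=-\frac\beta{2\beta+1};\qquad y=\frac1D,\ a=\frac\theta D.$$
Its successive edges have slopes $1>1/p_1>1/p_2>\theta$. This gives the stated formula for the value of $(P_\sigma)$, and uniqueness of $(a,y)$ when $p\notin\{p_1,p_2\}$.

Each vertex is also feasible for $(P)$. For the first two, take $z=0$ and $b=v=y$. For the third, take $z=0$ and $b=v=0$ if $\sigma=0$. If $\sigma>0$, take $z=x$, $v=y$ and $b=a$. Hence the two values agree when $\theta<1/p$, and $\rho\le0$ otherwise.

As in Section 4.4, maximality of $b$ shows that a solution with $v<y$ exists exactly when $\sigma=0$ and $y>0$. ∎

### 5.4. Proof of Corollary 1

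For $y\le0$, the best choice is $z=0$ and $b=v=y$. The minimum over this part of the feasible set is $\rho_{\rm tail}\wedge\rho_0$.

Let $D_i$ be the denominator of $\rho_i$. Since $i/r-\beta_*\le|\mu|+b_i$, we have $D_i\ge d-b_i>0$. Take
$$x=(1,\dots,1),\qquad y=i,\qquad a=i/r-\beta_*,\qquad b=b_i,\qquad v=|z|.$$
Here $z$ is the indicator of $\{j\le i:\mu_j<1/r\}$ if $b_i>0$, and $z=0$ otherwise. After division by $D_i$, this point is feasible and has objective value $\rho_i$. All the $\rho_i$ are positive exactly when $\beta_*>d(1/r-1/p)$.

Conversely, consider a feasible point with $y>0$. We may take $x=x(a,y)=(\tau,\dots,\tau)$. If $v\le0$, replace $(z,v)$ by $(0,0)$. Otherwise decrease $z$ until $|z|=v$. With $i(t)=\#\{j:z_j>t\}$, we then have
$$b\le\sum_jz_j(1/r-\mu_j)-\beta_*\max_jz_j\le\int_0^\tau b_{i(t)}\,dt.$$
Since $b_i$ is nondecreasing and $v\le y\le d\tau$, we may enlarge $i(\cdot)$ until $\int_0^\tau i(t)\,dt=y$. Then (1.4) gives $\int_0^\tau D_{i(t)}\,dt\ge1$, while
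$$y/p-a=\int_0^\tau D_{i(t)}\rho_{i(t)}\,dt.$$
If all $\rho_i$ are positive, the objective is therefore at least $\min_i\rho_i$.

Under the last hypothesis of the corollary, the increments of $b_i$ are smaller than one and strictly decreasing. The $d+2$ points found above are then vertices of the projected polygon. Its unbounded edges have slopes $1$ and $1/r-\beta_*/d>0$. Each vertex is thus the unique optimum for an interval of values of $1/p$ between these two slopes. ∎
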